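# CONVERGENCE TO THE WRONG ROOT WITH RUNGE–KUTTA METHODS FOR COMPLEX POLYNOMIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A Runge–Kutta method applied to $\dot z=-f(z)/f'(z)$ may miss the root to which the exact trajectory converges. We estimate the area of the starting points, in a fixed large disc, for which this happens. Here $f$ is a generic complex polynomial of degree at least three, and the method is explicit, with real coefficients and a small constant step $h$. The area is of exact order $h\log(1/h)$ for every method which fails a certain positivity test, however high its order. For methods with nonnegative coefficients it is of exact order $h$ if the method has order one, and $h^{3/2}\log(1/h)$ otherwise. No method does better than $h^2$, and we construct a third-order method which attains $h^2$ up to logarithmic factors. For quadratics we relate the absence of failures to the radius of absolute monotonicity.

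## 1. Introduction

A zero of $f$ can be sought from a poor initial estimate by following the Newton trajectory. For a complex polynomial this is the solution of

$$\dot z=q(z),\qquad q=-f/f'. \tag{1.1}$$

Abbott and Brent [1] studied Runge–Kutta methods for the corresponding equation in $R^n$. They showed that the final convergence is governed by the stability polynomial. In particular, all three-stage methods of order three converge quadratically with the step $h_R=1.596\cdots$. They also remarked that lower accuracy makes it more likely that the wrong solution is found. We ask how likely this is, and which property of the method decides it.

For a method of order $p$ one might expect a probability $O(h^p)$, since stable manifolds of smooth hyperbolic equilibria are approximated to that order (Beyn [2]). But the basin boundaries of (1.1) pass through poles of $q$, and the answer is quite different. For small $h$, Euler's method fails on a smaller set than the fifth-order method of Dormand and Prince. Three third-order methods with the same stability polynomial fail on sets whose areas are, apart from logarithms, $h$, $h^{3/2}$ and $h^2$. The last exponent is the largest that an explicit method can have. These statements concern constant steps and generic polynomials of degree at least three.

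Cayley [4] showed that Newton's method finds the nearer root of a quadratic. The relation between (1.1) and the damped Newton method, which is Euler's method, has been studied by Braess [3], Saupe [13], Flexor and Sentenac [5] and Meier [11]. The work closest to our question is that of Jacobsen, Lewis and Tennis [9], who compare the basin boundaries of several integrators by computer experiment; see also Gutiérrez [7]. We know of no earlier determination of the rates. Our tools are the classical theory of parabolic fixed points [12] and the convex representations of Runge–Kutta methods due to Shu and Osher [14] and Kraaijevanger [10].

Section 2 describes the basins of (1.1). Section 3 introduces the positivity test and treats quadratics. Section 4 gives the exact rates for two large classes of methods. Section 5 proves the barrier $h^2$ and constructs a method which nearly attains it.

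## 2. The differential equation

DEFINITION 2.1. A polynomial $f$ of degree at least three is *admissible* if the zeros of $f$ and $f'$ are simple, the values of $f$ at its critical points have distinct arguments, and $f(f''')^2/(f'')^3\notin[0,\infty)$ at some critical point.

The admissible polynomials form an open dense set in each degree. Except in Section 3.2, $f$ is admissible.

Since $f(z(t))=e^{-t}f(z(0))$, a trajectory either converges to a zero or reaches a critical point in finite time. The starting points which lead to a given zero form its *basin*, an open set. At a critical point $\zeta$ introduce a coordinate $w$ by

$$f(z)=f(\zeta)e^{-w^2/2},\qquad z=\zeta+\kappa\phi(w),\qquad \phi(w)=w+\beta w^2+\cdots. \tag{2.1}$$

Then (1.1) becomes $\dot w=1/w$. Expansion gives $\kappa^2=-f/f''$ and $\beta=-\kappa f'''/(6f'')$ at $\zeta$. The last condition of Definition 2.1 therefore says that $\operatorname{Re}\beta\ne0$ for some $\zeta$.

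No other critical value lies on the ray through $f(\zeta)$, so $\phi$ continues injectively along the imaginary axis. The corresponding points $z$ form a curve $\Gamma_\zeta$ running from infinity to infinity. These curves are disjoint, and their complement is the union of the basins. Trajectories cannot cross $\Gamma_\zeta$, so its two sides belong to different zeros $z_+$ and $z_-$.

Fix a closed disc $D$ with all the critical points in its interior. For each $\zeta$ choose a long thin rectangle

$$Q=\{|\operatorname{Re}w|<\delta,\ |\operatorname{Im}w|<L\},\qquad L>2\delta,$$

whose image contains $\Gamma_\zeta\cap D$. We take $\delta$ so small that, on a neighbourhood of $\bar Q$, $\phi$ is univalent and the points with $\pm\operatorname{Re}w>0$ belong to the basin of $z_\pm$.

## 3. Runge–Kutta methods

### 3.1. Positive methods

By a *method* we mean an explicit Runge–Kutta method with real coefficients and order $p\ge1$:

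$$Z_k=z+h\sum_{j<k}a_{kj}q(Z_j),\quad k=1,\cdots,s+1,\qquad G_h(z)=Z_{s+1}. \tag{3.1}$$

The weights $b_j=a_{s+1,j}$ count among the coefficients. Put $c_k=\sum_ja_{kj}$, so that $c_{s+1}=1$.

DEFINITION 3.1. A point $z$ in the basin of a zero $z^*$ is *wrong* if the iterates $G_h^n(z)$ do not converge to $z^*$. The area of the set of wrong points in $D$ is denoted by $W(h)$.

A compact subset of a basin contains no wrong points when $h$ is small. Indeed the method converges on finite time intervals, and $|G_h(z)-z^*|\le(1-h/2)|z-z^*|$ on a fixed neighbourhood of $z^*$. Thus only the rectangles $Q$ contribute to $W(h)$.

One step of length 1 for $\dot u=1/u$ gives the real odd rational functions

$$X_k(u)=u+\sum_{j<k}\frac{a_{kj}}{X_j(u)},\qquad g=X_{s+1}=u+\frac1u+O(u^{-3}). \tag{3.2}$$

Let $\mathbb H$ be the open right half-plane.

DEFINITION 3.2. A real odd rational function is *positive* if it maps $\mathbb H$ into $\mathbb H$. A method is *positive* if $g$ is.

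It is classical (Foster [6]) that a nonzero real odd rational function is positive exactly when it has the form

$$\gamma u+\sum_\nu\frac{r_\nu}{u-i\tau_\nu},\qquad \gamma\ge0,\quad r_\nu>0,\quad \tau_\nu\ \text{real}. \tag{3.3}$$

LEMMA 3.1. *Let $X_1=u$ and $X_k=\gamma_ku+\sum_{j<k}\alpha_{kj}/X_j$ for $2\le k\le s+1$, with real coefficients. Suppose that the $\gamma_k$, the $\alpha_{kj}$ with $j<k\le s$, and $\alpha_{s+1,s}$ are nonzero, and that each $X_k$ takes a positive value at some $u>0$. Then $X_{s+1}$ is positive if and only if all the coefficients are nonnegative.*

PROOF. Sums and reciprocals of positive functions are positive, which proves sufficiency.

If $X_j$ is the first of the functions to vanish at a point, then $X_{j+1},\cdots,X_s$ in turn have poles there. Hence no two of $1/X_1,\cdots,1/X_s$ share a pole. Each vanishes at infinity and so is the sum of its principal parts.

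Now suppose $X_k$ is positive and $\alpha_{kj}\ne0$. By (3.3), $\gamma_k>0$ and $\alpha_{kj}/X_j$ is positive. The last hypothesis then shows that $\alpha_{kj}>0$ and that $X_j$ is positive. Downward induction from $k=s+1$ completes the proof.

Every method with nonnegative coefficients is positive. By the lemma, a method with a negative coefficient is not positive if $b_s$ and all $a_{kj}$ with $j<k\le s$ are nonzero.

### 3.2. Quadratic equations

A quadratic with distinct zeros reduces to $f=z^2-1$ by an affine change of variable. The basins are then $\pm\mathbb H$. Let $A=(a_{kj})$ be the strictly lower triangular matrix of order $s+1$, and put

$$\gamma(r)=(I+rA)^{-1}(1,\cdots,1)^T,\qquad \alpha(r)=rA(I+rA)^{-1}.$$

The $r\ge0$ for which all entries of both are nonnegative form an interval $[0,r^*]$. The number $r^*$ is the radius of absolute monotonicity [10], also called the SSP coefficient. Let $P$ be the stability polynomial.

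THEOREM 3.1. *Let $f=z^2-1$.*

(i) *With any sequence of steps from a compact subset of $(0,2r^*)$, every starting point in $\pm\mathbb H$ converges to $\pm1$.*

(ii) *If $P$ has degree $s$ then, for all but finitely many $h>2r^*$, the wrong points in the plane have positive area.*

PROOF. With $r=h/2$, (3.1) becomes $Z_k=\gamma_kz+\sum_j\alpha_{kj}/Z_j$, and $Z_k(1)=1$. Thus $G_h$ is positive for $h\le2r^*$. The corresponding form for a linear equation, with $r=r^*$, shows that $P(x)$ is a nonconstant convex combination of powers of $1+x/r^*$. Hence $|G_h'(1)|=|P(-h)|\le\lambda<1$ on the compact set of steps. By Schwarz's lemma each step multiplies $t=|z-1|/|z+1|$ by at most $(t+\lambda)/(1+\lambda t)$. Since $G_h$ is odd, this proves (i).

If $P$ has degree $s$ then every $a_{k+1,k}\ne0$, so all $\gamma_k$ and all $\alpha_{kj}$ with $j<k$ are nonzero polynomials in $r$. By Lemma 3.1, $G_h$ is not positive for $h>2r^*$, with finitely many exceptions. It then maps an open subset of $\mathbb H$ into $-\mathbb H$. For each $z$ in that subset either $z$ or $G_h(z)$ is wrong. This proves (ii).

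Thus, when $\deg P=s$, the single problem of extracting a square root determines $r^*$. The third-order method of Shu and Osher [14] has $r^*=1$, so (i) covers steps up to and including $h_R$. On the other hand $r^*=0$ for explicit methods of order greater than four [10].

## 4. Convergence with small steps

### 4.1. General theory

From now on $h$ is small. The letters $c$ and $K$ denote positive constants independent of $h$, which may depend on $f$, $D$ and the method. We write $a\asymp b$ for $cb\le a\le Kb$, and $|S|$ for the area of $S$.

Fix $\zeta$ and put $h=\varepsilon^2$, $w=\varepsilon u$. Areas in $z$ are comparable to $h$ times areas in $u$. As long as the stages lie in the domain of the coordinate, their values $U_k$ satisfy

$$\phi(\varepsilon U_k)-\phi(\varepsilon u)=\varepsilon\sum_{j<k}a_{kj}\frac{\phi'(\varepsilon U_j)}{U_j}. \tag{4.1}$$

Write $g_\varepsilon=U_{s+1}$ and $g_0=g$, and let $\Sigma$ be the set of zeros of $X_1,\cdots,X_s$. Near $\varepsilon=0$ and away from $\Sigma$, the $U_k$ are holomorphic in $(\varepsilon,u)$. Expanding (4.1) gives

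$$U_k=X_k+\varepsilon\beta Y_k+O(\varepsilon^2),\qquad Y_k=u^2+2c_k-X_k^2-\sum_{j<k}a_{kj}\frac{Y_j}{X_j^2}. \tag{4.2}$$

The real even function $Y=Y_{s+1}$ depends only on the method. For large $u$ we use the variable $v=u^2/2$, in which $g_\varepsilon$ is locally a function $F$.

LEMMA 4.1. *For $\varepsilon u$ near $\bar Q$ and $|u|$ larger than a constant, $U_k=u+O(1/u)$ and*

$$F(v)=v+1+v^{-p}E(\varepsilon u,1/v). \tag{4.3}$$

*The function $E$ is holomorphic near $\bar Q\times\{0\}$ and independent of $\varepsilon$, and $E(0,\cdot)$ has real coefficients. Also $Y=O(u^{-2p})$, and if $Y\equiv0$ then $\partial_wE(0,\cdot)\equiv0$.*

PROOF. With $t=u^{-2}$ and $U_k=u\omega_k$, (4.1) reads

$$\frac{\phi(w\omega_k)-\phi(w)}{w}=t\sum_{j<k}a_{kj}\frac{\phi'(w\omega_j)}{\omega_j}.$$

The left side is holomorphic at $w=0$ also. The implicit function theorem gives $\omega_k(w,t)=1+O(t)$, holomorphic near $\bar Q\times\{0\}$. For $w\ne0$ we have $h=w^2t$, and order $p$ gives $\omega_{s+1}^2=1+2t+O(t^{p+1})$. This extends to $w=0$ by continuity and proves (4.3). At $w=0$ the equations have real coefficients. Differentiating (4.3) at $\varepsilon=0$ gives $\beta gY=uv^{-p}\partial_wE(0,1/v)$. Since $\beta\neq0$ for some $\zeta$, the last assertions follow.

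Consequently $F'(v)=1+O(v^{-2})$ and

$$|\operatorname{Im}F(v)-\operatorname{Im}v|\le K|v|^{-2}|\operatorname{Im}v|+K\varepsilon^m|v|^{m/2-p}.$$

Here $m=1$, but we may take $m=2$ if $Y\equiv0$.

Fix a large $R$, so that in particular $|F(v)-v-1|\le1/8$ for $|v|\ge R/4$. Consider an orbit $u_0,\cdots,u_n$ with $\varepsilon u_j\in Q$ and $|v_j|\ge R/2$ for $j<n$. At each step $\operatorname{Re}v_j$ increases by at least $1/2$, so $\sum_{j<n}|v_j|^{-2}\le K/R$. It follows that $1/2\le|dv_n/dv_0|\le2$ and

$$\operatorname{Im}v_n=\lambda\operatorname{Im}v_0+e,\qquad \tfrac34\le\lambda\le\tfrac43,\qquad |e|\le K\varepsilon^m\sum_{j<n}|v_j|^{m/2-p}. \tag{4.4}$$

Call the orbit *incoming* if $\operatorname{Re}v_j\le-R$ for all $j<n$. On an incoming orbit $\operatorname{Im}u$ keeps its sign. Since $\operatorname{Im}v=\operatorname{Re}u\operatorname{Im}u$, (4.4) then controls the side of $\Gamma_\zeta$ on which the orbit lies.

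Call a point with $\varepsilon u\in Q$ *safe* if $\operatorname{Re}v\ge R$ or $|\operatorname{Im}v|\ge R$. Let $B$ be the disc $\{u:|v|\le3R\}$. At an unsafe point outside $B$, one step decreases $|u|$.

LEMMA 4.2. *No safe point is wrong.*

PROOF. If $\operatorname{Re}v_0\ge R$, this inequality persists. Suppose instead that $|\operatorname{Im}v_0|\ge R$. Since $|v|\le K\varepsilon^{-2}$ in $Q$, (4.4) with $m=1$ gives $|e|\le K$, with $K$ independent of $R$. By induction $|\operatorname{Im}v_n|\ge R/2$.

In either case $v_n$ stays at least $R/2$ from the negative axis, so $\operatorname{Re}u_n$ keeps its sign. As $\operatorname{Re}v_n$ increases, the orbit must leave $Q$. Now $g_\varepsilon(u)=u+1/u+O(u^{-3})$, so $|\operatorname{Im}u_n|$ decreases whenever it exceeds $|\operatorname{Re}u_n|$. The orbit therefore leaves within $O(h)$ of a vertical side. It is then in a fixed compact subset of the correct basin.

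LEMMA 4.3. *Let $S$ be a measurable subset of a fixed bounded set in the $u$-plane.*

(i) *The initial points of the incoming orbits which end in $S$ have area at most $K|S|\log(1/h)$.*

(ii) *If $\operatorname{Re}v\le-R$ on $S$, those of length $n\le1/\varepsilon$ have initial points of area at least $c|S|\log(1/h)$.*

PROOF. Two points of $\{\operatorname{Re}v\le-R\}$, with the same sign of $\operatorname{Im}u$ and the same image, have values of $v$ within $1/4$ of each other. They coincide, because $F'$ is close to 1. So an incoming orbit is determined by its length $n\ge1$ and its end point. Also $|v_0|\asymp n$ and $|u_n|\asymp1$, whence $|du_0/du_n|^2\asymp1/n$. Summing over $n\le K\varepsilon^{-2}$ gives (i).

By Rouché's theorem $F(v')=v$ has a solution with $|v'-v+1|<1/4$. In (ii) we may take $1/\varepsilon$ such backward steps from any point of $S$, since $w=O(\varepsilon^{1/2})$ throughout. A given initial point occurs for a bounded number of lengths, because $\operatorname{Re}v$ increases steadily and $S$ is bounded. Summing over $n\le1/\varepsilon$ gives (ii).

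COROLLARY 4.1. *Suppose that $p\ge2$ and $m=1$, or that $p\ge3$, $Y\equiv0$ and $m=2$. If for every $\zeta$ the wrong points in $B$ have area at most $a$ in the $u$-plane, then $W(h)\le K(a+\varepsilon^m)h\log(1/h)$.*

PROOF. A wrong point $u_0\notin B$ is unsafe. Follow its orbit to the first $u_n$ with $\operatorname{Re}v_n>-R$. In (4.4) we have $|e|\le K\varepsilon^m$, and $u_n\in B$. If $\operatorname{Re}u_n$ has the sign of $\operatorname{Re}u_0$, then $u_n$ is wrong. Otherwise $|\operatorname{Im}v_n|\le|e|$, so $|\operatorname{Re}u_n|\le K\varepsilon^m$. Now apply Lemma 4.3(i).

### 4.2. Methods which are not positive

THEOREM 4.1. *Let $f$ be admissible. Every method satisfies $W(h)\le Kh\log(1/h)$. If the method is not positive then*

$$W(h)\asymp h\log(1/h).$$

PROOF. By Lemma 4.2, wrong points satisfy $|\operatorname{Re}u\operatorname{Im}u|<R$ and $|u|\le K/\varepsilon$. This gives the upper bound.

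Let $\Omega_\pm$ be the set of points whose $g$-orbit enters $\{\operatorname{Re}v>R,\ \pm\operatorname{Re}u>0\}$. These are the two basins of the parabolic fixed point $\infty$. They are open and disjoint, and their boundaries lie in the Julia set [12, §10]. They do not meet the extended imaginary axis, which $g$ maps into itself. Put

$$V=\{\operatorname{Im}u>0,\ \operatorname{Re}v<-R\},\qquad V_\pm=V\cap(\pm\mathbb H).$$

We claim that $V_+$ meets $\Omega_-$ if $g$ is not positive.

Suppose it does not. Then the iterates omit $\Omega_-$ on $V_+$, so $V_+$ lies in the Fatou set by Montel's theorem. By (4.4) with $\varepsilon=0$, the points of $V_+$ with $\operatorname{Im}v\ge R$ belong to $\Omega_+$, and their orbits stay in $\mathbb H$. Connectedness gives first $V_+\subset\Omega_+$ and then $g^n(V_+)\subset\mathbb H$ for all $n$. By symmetry $V_-\subset\Omega_-$ and $g^n(V_-)\subset-\mathbb H$. Thus $V$ meets the Julia set, and the sets $g^n(V)$ cover all but at most two points of the sphere. All but two points of $\mathbb H$ therefore lie in some $g^n(V_+)$, and so are mapped into $\mathbb H$. Since $g$ is open, it is positive. This proves the claim.

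Choose a small closed disc $S\subset V_+$ and an $N$ such that $g^N(S)\subset\{\operatorname{Re}v>R,\ \operatorname{Re}u<0\}$ and $S,g(S),\cdots,g^{N-1}(S)$ avoid $\Sigma$. By (4.2) and Lemma 4.2, the points of $S$ converge to $z_-$ for small $\varepsilon$. On an incoming orbit of length at most $1/\varepsilon$ which ends in $S$, (4.4) gives $|e|\le K\varepsilon^{1/2}$. Its initial point thus lies in $\mathbb H$, and is wrong. Lemma 4.3(ii) completes the proof.

### 4.3. Methods with nonnegative coefficients

In this subsection all $a_{kj}\ge0$. We first show that wrong points lie very close to $\Gamma_\zeta$.

LEMMA 4.4. *There is a constant $C$ such that no point with $|\varepsilon u|\le\delta/2$ and $|\operatorname{Re}u|\ge C\varepsilon$ is wrong.*

PROOF. Replacing $w$ by $-w$ if necessary, suppose $x=\operatorname{Re}u\ge C\varepsilon$. Put

$$\Delta_k=U_k-u,\qquad \sigma_k=\sum_{j<k}a_{kj}\frac{1+|\Delta_j|^2}{|U_j|^2}.$$

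We show by induction that, for large $C$ and with constants independent of $C$,

$$|\varepsilon\Delta_k|\le K/C,\qquad |\Delta_k|^2\le K\sigma_k,\qquad \operatorname{Re}\Delta_k\ge cx\sigma_k. \tag{4.5}$$

Assume this for $j<k$. Then $|U_j|\ge x$, so the right side of (4.1) is $O(1/C)$. Hence $U_k$ is defined and $|\Delta_k|\le K\sum_j a_{kj}/|U_j|$, which gives the first two inequalities. Dividing (4.1) by $\varepsilon\phi'(\varepsilon u)$ gives

$$\Delta_k+O(\varepsilon|\Delta_k|^2)=\sum_{j<k}a_{kj}\frac{1+O(\varepsilon|\Delta_j|)}{U_j}.$$

Now $|\Delta_jU_j|\le|\Delta_j|^2+|u\Delta_j|\le K(1+|\Delta_j|^2)$, by Lemma 4.1 for large $u$ and trivially for bounded $u$. Therefore

$$\Delta_k=\sum_{j<k}\frac{a_{kj}}{U_j}+O(\varepsilon\sigma_k).$$

The induction hypothesis gives $\operatorname{Re}U_j\ge cx(1+|\Delta_j|^2)$, so the sum has real part at least $cx\sigma_k$. For large $C$ this proves (4.5).

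Since $|U_j|^2\le(1+|u|^2)(1+|\Delta_j|^2)$ and $\sum b_j=1$, we obtain

$$\operatorname{Re}g_\varepsilon(u)\ge x\left(1+\frac{c}{1+|u|^2}\right).$$

While the orbit is unsafe, its next point stays in $|\varepsilon u|\le\delta/2$. This follows from (4.5) in $B$, and from the decrease of $|u|$ outside $B$. Meanwhile the real part grows geometrically. So the orbit reaches a safe point of $\mathbb H$, and Lemma 4.2 applies.

For the lower bound we study the motion along the imaginary axis. Write $g(iy)=iT(y)$. By (3.3),

$$T(y)=y-\sum_\nu\frac{r_\nu}{y-\tau_\nu},\qquad r_\nu>0,\quad\sum_\nu r_\nu=1.$$

If $\tau$ is the largest pole, $T$ maps $(\tau,\infty)$ increasingly onto the real line. Let $\Theta$ be its inverse. Then $y_n=\Theta^n(y)\to\infty$. The estimates of Section 4.1 with $\varepsilon=0$ give, locally uniformly in $y$ and for large $n$,

$$(T^n)'(y_n)\asymp y_n\asymp n^{1/2}. \tag{4.6}$$

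LEMMA 4.5. *Let $p\ge2$. There is a real analytic function $\xi$ on the real line, with $y\xi(y)\to0$ as $y\to+\infty$, such that*

$$\mu(y)=T'(y)\xi(y)+Y(iy)-\xi(T(y))$$

*vanishes for $y>\tau$ but is nonzero on some interval.*

PROOF. Each $X_k$ is positive, so its zeros and poles are simple. If $a_{kj}>0$, a zero of $X_j$ is a pole of $X_k$, because positive residues cannot cancel. Induction in (4.2) shows that $Y_k$ has at most double poles, and these only at poles of $X_k$.

At the origin each $X_k$ has a zero or a pole. A second induction in (4.2) shows that $Y_k(0)\ge2c_k$ in the first case and $\lim_{u\to0}u^2Y_k<0$ in the second. Since $c_{s+1}=1$, we have $Y\not\equiv0$.

Define

$$\xi(y)=\sum_{n\ge1}Y(iy_n)\,(T^{n-1})'(y_{n-1}).$$

As in Lemma 4.3, $\Theta$ extends to a holomorphic self-map of $\Lambda=\{\operatorname{Re}y>0,\ \operatorname{Re}y^2>2R\}$. There the $n$th term is $O(|y|^{-1}|y_n|^{-3})$, and $|y_n|^2\ge\operatorname{Re}y^2+n$. So $y\xi(y)$ is holomorphic and bounded on $\Lambda$, and tends to 0 as $y\to+\infty$. The series gives $\mu=0$ on $(\tau,\infty)$. This relation in turn shows that $\xi$ is analytic on the whole real line.

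Suppose that $\mu$ vanishes at all real points other than the poles of $T$. Then $\xi_1(y)=\xi(y)-\xi(-y)$ satisfies $\xi_1\circ T=T'\xi_1$. It vanishes at 0, and hence at all iterated preimages of 0. These include the preimages of the points $\Theta^n(0)$, which accumulate at $\tau$. Thus $\xi_1\equiv0$. So $\xi$ is even, and is holomorphic on $\pm\Lambda$ and on some strip $|\operatorname{Im}y|<a$.

Off the real axis $|\operatorname{Im}T(y)|>|\operatorname{Im}y|$. All preimages of a point of the closed strip therefore lie in the open strip. The mean of $T'\xi+Y(i\,\cdot)$ over these preimages, counted with multiplicity, is holomorphic near the closed strip and equals $\xi$ on the real line. As $\pm\Lambda$ cover the ends, $\xi$ extends to a wider strip. There is thus no widest strip, and $\xi$ is entire.

The entire function $\chi(y)=y\xi(y)$ now satisfies

$$\chi(T(y))=(1+O(|v|^{-2}))\chi(y)+O(|v|^{-3/2}),\qquad v=-y^2/2.$$

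From any point we can take backward steps, each decreasing $\operatorname{Re}v$ by at least $1/2$, until we reach $\pm\Lambda$ or $\{|v|\le3R\}$. On these sets $\chi$ is bounded, and the sum of $|v|^{-3/2}$ along the way is uniformly bounded. By Liouville's theorem $\chi\equiv\chi(0)=0$. Hence $Y\equiv0$, a contradiction.

THEOREM 4.2. *Let $f$ be admissible. A method with nonnegative coefficients and exact order $p$ satisfies*

$$W(h)\asymp h\quad\text{if } p=1,\qquad W(h)\asymp h^{3/2}\log(1/h)\quad\text{if } p\ge2.$$

PROOF. *Upper bounds.* For $p\ge2$ use Lemma 4.4 and Corollary 4.1. For $p=1$, follow a wrong point $u_0\notin B$ as in the proof of that corollary. Now $|e|\le K\varepsilon|u_0|$, and either $u_n$ has changed sides or $|\operatorname{Re}u_n|<C\varepsilon$. In both cases (4.4) gives $|\operatorname{Im}v_0|\le K\varepsilon|u_0|$, so $|\operatorname{Re}u_0|\le K\varepsilon$. All wrong points thus satisfy $|\operatorname{Re}w|\le Kh$.

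For the lower bounds choose $\zeta$ with $\beta_0=\operatorname{Re}\beta\ne0$.

*Lower bound for $p=1$.* By (2.1), $\Gamma_\zeta$ has nonzero curvature near $\zeta$. So $\ddot z=q'q$ is transverse to it along a short arc not containing $\zeta$. The expansion of the global error [8, §II.8] gives, for small $t=nh$,

$$G_h^n(z)=z(t)+h\{t\theta q'(z)q(z)+O(t^2)\}+O(h^2),\qquad \theta=\sum b_jc_j-\tfrac12\ne0.$$

Keep $t$ within $h$ of a small positive constant. Then $G_h^n$ moves the arc at least $ch$ to one side of $\Gamma_\zeta$, and is uniformly bi-Lipschitz near the arc. A strip of width $c'h$ on the other side is therefore carried across. For each point of the strip, either the point or its image is wrong. Hence $W(h)\ge ch$.

*Lower bound for $p\ge2$.* Choose a real $y^0$ with $\mu(y^0)\ne0$ such that none of the points $i\Theta^n(y^0)$ and $i\Theta^n(T(y^0))$, $n\ge0$, lies in $\Sigma$. This excludes only countably many choices. Write $u=\varepsilon x+iy$ and $\ell(u)=x-\beta_0\xi(y)$. For bounded $x,y$, and away from $\Sigma$, (4.2) gives

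$$\operatorname{Im}g_\varepsilon(u)=T(y)+O(\varepsilon),\qquad \ell(g_\varepsilon(u))=T'(y)\ell(u)+\beta_0\mu(y)+O(\varepsilon). \tag{4.7}$$

So there is a fixed small rectangle in $(x,y)$, with $y$ near $y^0$, on which $\ell$ and $\ell\circ g_\varepsilon$ have opposite signs and are bounded away from 0. It defines a set $S$ with $|S|\asymp\varepsilon$. Put $S'=g_\varepsilon(S)$.

Pull $S$ and $S'$ back $N$ times by the local inverses of $g_\varepsilon$ which correspond to $\Theta$. For fixed $N$ and small $\varepsilon$ this gives bounded sets $S_N$, $S_N'$ of area $\asymp\varepsilon$. Since $\mu=0$ on $(\tau,\infty)$, (4.7) shows that the pull-back of $u\in S\cup S'$ satisfies

$$\frac{\operatorname{Im}v}{\varepsilon}=\frac{y_N}{(T^N)'(y_N)}\,\ell(u)+\beta_0y_N\xi(y_N)+O(\varepsilon).$$

By (4.6) the first term is bounded away from 0, independently of $N$. The second tends to 0 as $N\to\infty$. On incoming orbits ending in $S_N\cup S_N'$, (4.4) gives $|e|\le K\varepsilon N^{-1/2}$. Fix $N$ large. Then the incoming orbits which end in $S_N$ all start in one basin, and those which end in $S_N'$ all start in the other.

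But $u\in S$ and $g_\varepsilon(u)$ cannot converge to different zeros. So for each $u\in S$ one of the two corresponding families of initial points is entirely wrong. Lemma 4.3(ii), applied to a subset of $S_N$ or $S_N'$ of area at least $c\varepsilon$, gives $W(h)\ge c\varepsilon h\log(1/h)$. This completes the proof.

## 5. The best possible rate

### 5.1. A barrier

THEOREM 5.1. *Let $f$ be admissible. Every method satisfies $W(h)\ge ch^2$.*

PROOF. Fix $\zeta$ and a zero $z^*$ other than $z_\pm$. Put

$$H(u)=\frac{G_h(z)-\zeta}{\varepsilon\,(G_h(z)-z^*)},\qquad z=\zeta+\kappa\phi(\varepsilon u).$$

We consider $H$ on a fixed disc with $\Sigma$ in its interior. It is meromorphic there, and takes each value at most $\deg G_h\le K$ times. On the boundary $H\to\kappa g/(\zeta-z^*)$ uniformly. Since $\oint g\,du=2\pi i$, we have $|\oint H\,du|\ge c$.

For large $\lambda$, Cauchy's theorem moves this integral to the level curve $|H|=\lambda$. The length of that curve is therefore at least $c/\lambda$. Let $S=\{M/\varepsilon<|H|<2M/\varepsilon\}$, where $M$ is a large constant. The classical length–area argument gives

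$$c\log2\le\iint_S|H'|\le|S|^{1/2}\left(\iint_S|H'|^2\right)^{1/2}\le K|S|^{1/2}M/\varepsilon.$$

So $|S|\ge c\varepsilon^2$. On $S$ we have $|G_h(z)-z^*|\le|\zeta-z^*|/(M-1)$, and the iterates converge to $z^*$. Almost every point of $S$ belongs to the basin of $z_+$ or $z_-$, and is therefore wrong.

### 5.2. A method with exponent two

Theorems 4.1 and 4.2 show that a method which improves on the exponent $3/2$ must be positive and yet have a negative coefficient. We obtain one by adding to Heun's second-order method terms which cancel in $g$ and annihilate $Y$. With $q_j=q(Z_j)$ and $Z_1=z$, let

$$\begin{gathered}Z_2=z+hq_1,\qquad Z_3=z+\tfrac13hq_1,\qquad Z_4=z+\tfrac23hq_1,\\ Z_5=z+\tfrac23hq_3,\qquad Z_6=z+\tfrac13hq_4,\\ G_h(z)=z+\tfrac18h\,(7q_1-5q_2+21q_5-15q_6).\end{gathered} \tag{5.1}$$

The sums $\sum b_j$, $\sum b_jc_j$, $\sum b_jc_j^2$ and $\sum b_ka_{kj}c_j$ equal $1,\frac12,\frac13,\frac16$, and $P(x)=1+x+x^2/2+x^3/6$. So the method has order three and, by [1], converges locally quadratically with the step $h_R$.

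From (3.2),

$$X_2=\frac{u^2+1}{u},\qquad X_5=\frac{u(u^2+1)}{u^2+1/3},\qquad X_6=\frac{u(u^2+1)}{u^2+2/3},\qquad g=u+\frac1{2u}+\frac{u}{2(u^2+1)}.$$

Thus $g$ is positive and $\Sigma=\{0,\pm i,\pm i\sqrt{1/3},\pm i\sqrt{2/3}\}$. When multiplied by $u^2(u^2+1)^2$, the functions

$$u^2+2-g^2,\qquad Y_2/X_2^2,\qquad Y_5/X_5^2,\qquad Y_6/X_6^2$$

become $-\frac14$, $-u^2$, $\frac29$ and $\frac13u^2+\frac49$. Since $Y_1=0$, (4.2) gives $Y\equiv0$.

For $u=x+iy\in\mathbb H$ put

$$\rho(u)=\operatorname{dist}(u,\Sigma)\ge x,\qquad \psi(u)=\frac1{x\rho(u)(1+|u|^2)},\qquad \Psi(u)=\sum_{n\ge0}\psi(g^n(u)).$$

By convexity,

$$\Pi(u):=\frac{\operatorname{Re}g(u)}{x}=1+\frac1{2|u|^2}+\frac1{4|u-i|^2}+\frac1{4|u+i|^2}\ge1+\frac1{|u|^2+1/2}. \tag{5.2}$$

Also $1+|g|^2\le K\Pi$ on $B\cap\mathbb H$.

LEMMA 5.1. *There is a constant $C$ such that, if $u\in\mathbb H$, $|\varepsilon u|\le\delta/2$ and $\rho(u)\ge C\varepsilon$, then*

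$$|g_\varepsilon(u)-g(u)|\le K\varepsilon^2\psi(u)\operatorname{Re}g(u).$$

*If also $u\in B$, then $|g_\varepsilon(u)|\le K/\rho(u)$.*

PROOF. Outside $B$, Lemma 4.1 gives the stronger bound $|g_\varepsilon-g|\le K\varepsilon^2|u|^{-5}$. For $u\in B$ we allow complex $\varepsilon$ with $|\varepsilon|\le\rho/C$, and show by induction that

$$|U_k-X_k|\le K|\varepsilon|(1+|X_k|^2),\qquad k\le7. \tag{5.3}$$

For $j\le6$ we have $c\rho\le|X_j|\le K/\rho$. If $C$ is large, (5.3) for $j$ therefore implies that $|U_j/X_j-1|\le1/2$ and

$$\phi'(\varepsilon U_j)/U_j=1/X_j+O\big(|\varepsilon|(1+|X_j|^{-2})\big).$$

Whenever $a_{kj}\ne0$, the zeros of $X_j$ are simple and are poles of $X_k$, so $|X_j|^{-1}\le K(1+|X_k|)$. Substituting in (4.1), and using $\phi^{-1}(t)=t+O(t^2)$, gives (5.3) for $k$.

The bound on $|g_\varepsilon|$ follows. Since $Y\equiv0$, the holomorphic function $\varepsilon\mapsto g_\varepsilon(u)-g(u)$ has a double zero at 0. Schwarz's lemma improves (5.3) to $|g_\varepsilon-g|\le K|\varepsilon|^2(1+|g|^2)/\rho\le K|\varepsilon|^2\Pi/\rho$, as required.

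LEMMA 5.2. *For $x>0$,*

$$\int_{\{y:\,x+iy\in B\}}\Psi(x+iy)\,dy\le \frac{K(1+\log^+(1/x))}{x}.$$

PROOF. Let $u\in B$, and write $u_n=g^n(u)$, $x_n=\operatorname{Re}u_n$, $\rho_n=\rho(u_n)$. By (5.2),

$$\frac1{x_n}-\frac1{x_{n+1}}\ge\frac{1}{x_n(|u_n|^2+3/2)}.$$

Hence the terms of $\Psi$ with $\rho_n>1$ have sum at most $K/x$. In the remaining terms $u_n\in B$.

Consider consecutive visits to $B$, say at times $0$ and $l$. Between them the real part grows by a factor of at least $1+c$. If $l\ge2$, summing (4.3) gives $|u_j|^2=2(l-j)+O(1)$ for $0<j<l$. So $\Pi(u_0)\ge c(1+|u_1|^2)\ge cl$, and by (5.2) the later factors $\Pi(u_j)$ have product at least $cl^{1/2}$. The growth factor is thus also at least $cl^{3/2}$. If $u_n$ is the $k$th return to $B$, one of the gaps is at least $n/k$. Therefore

$$x_n/x\ge c(1+c)^{k-1}(n/k)^{3/2}\ge c'n^{3/2}. \tag{5.4}$$

For $\sigma\in\Sigma$ and $t>0$, the rational function $1/(g^n-\sigma+t)$ is holomorphic in $\mathbb H$ and equals $1/u+O(u^{-2})$ at infinity. The integral of its real part along $\operatorname{Re}u=x$ is therefore $\pi$. That real part is positive, and is at least $1/(4t)$ where $|g^n-\sigma|\le t$. So $\{y:\rho_n\le t\}$ has measure at most $28\pi t$. Since $\rho_n\ge x$,

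$$\int_{\rho_n\le1}\frac{dy}{\rho_n}\le K(1+\log^+(1/x)).$$

Combining this with (5.4) and summing over $n$ proves the lemma.

THEOREM 5.2. *Let $f$ be admissible. The method* (5.1) *satisfies*

$$W(h)\le Kh^2\log^3(1/h).$$

PROOF. We show that $u\in B\cap\mathbb H$ is not wrong if $\varepsilon^2\Psi(u)\le\eta$, where $\eta$ is a small constant. Let $u_n=g^n(u)$ and $u_n'=g_\varepsilon^n(u)$, and let $d_n$ be the hyperbolic distance between them in $\mathbb H$.

Suppose that $d_n\le1$, that $|\varepsilon u_n'|\le\delta/2$ and that $u_n'$ is unsafe. Each of $x$, $\rho$ and $1+|u|^2$ changes by a bounded factor over hyperbolic distance 1. Hence $\varepsilon^2\psi(u_n')\le K\varepsilon^2\psi(u_n)\le K\eta$. As $\rho\ge x$, this gives $\rho(u_n')\ge\min(1,c\varepsilon\eta^{-1/2})$, and Lemma 5.1 applies. Since $g$ does not increase hyperbolic distances,

$$d_{n+1}\le d_n+K\varepsilon^2\psi(u_n).$$

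Also $|\varepsilon u_{n+1}'|\le\delta/2$, by Lemma 5.1 in $B$ and by the decrease of $|u|$ outside $B$. By induction $d_n\le K\eta\le1$, up to and including the first safe point. Such a point is reached, for otherwise $u_n'$, and hence $u_n$, would be bounded, contrary to (5.2). It lies in $\mathbb H$, so $u$ is not wrong.

By Lemma 5.2 and Chebyshev's inequality, the points of $B$ with $x\ge\varepsilon^2$ and $\varepsilon^2\Psi>\eta$ have area at most $K\varepsilon^2\log^2(1/h)$. Those with $0<x<\varepsilon^2$ have area $O(\varepsilon^2)$. The left half-plane is treated in the same way. Corollary 4.1 with $m=2$ completes the proof.

### 5.3. Comparison of methods

Table 1 applies the theorems to some familiar methods, whose coefficients are given in [8] and [14]. The first three are not positive, by Lemma 3.1. The next four have nonnegative coefficients.

TABLE 1. *Size of $W(h)$ as $h\to0$ for admissible $f$.*

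| Method | Order | $W(h)$ |
|---|---|---|
| Kutta's third-order method | 3 | $\asymp h\log(1/h)$ |
| Kutta's 3/8 rule | 4 | $\asymp h\log(1/h)$ |
| Dormand–Prince, constant step | 5 | $\asymp h\log(1/h)$ |
| Euler (damped Newton) | 1 | $\asymp h$ |
| Heun (PECE in [1]) | 2 | $\asymp h^{3/2}\log(1/h)$ |
| Shu–Osher | 3 | $\asymp h^{3/2}\log(1/h)$ |
| Classical Runge–Kutta | 4 | $\asymp h^{3/2}\log(1/h)$ |
| Method (5.1) | 3 | between $ch^2$ and $Kh^2\log^3(1/h)$ |

The three third-order methods share the same stability polynomial, so the local theory of [1] does not distinguish them.

## 6. Conclusion

For admissible polynomials and small constant steps, the classical order of an explicit method says little about its chance of finding the intended root. That chance is governed by the behaviour of the method at the poles of $q$. The best exponent is 2, and it cannot be reached with nonnegative coefficients.

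We have not determined the best power of the logarithm at exponent 2, nor the exact rate for every positive method with a negative coefficient. General real systems, and algorithms which reject steps, are also outside the present results.
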